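# LadderSwap: Dominant-Strategy Redistribution of MEV in CFMMs, Complete up to One Tick

Claude

*Autonomous unpublished manuscript*

## Abstract

RediSwap, due to Zhang, Yang, and Zhang, auctions the Maximal Extractable Value (MEV) of a constant function market maker (CFMM) and returns the second-highest bids to users and liquidity providers (LPs). Once arbitrageurs can also submit Sybil orders, its guarantee of truthful reporting is a Bayesian equilibrium that depends on known belief distributions.

We strengthen both the incentive guarantee and the refund. We keep RediSwap's model of arbitrageurs with linear utilities and ample capital, and assume that there are at least three of them. We also let an arbitrageur attach a token deposit to its report, and allow transfers in either token. In our mechanism, LadderSwap, it is a dominant strategy to send one truthful report, deposit one's budget, and submit no Sybil order, even when any number of fake reports is available. Users and LPs are refunded the *highest* valuation of their MEV, with prices rounded by less than one tick of arbitrary size $\varepsilon$. The mechanism is deterministic, prior-free, and never runs a deficit.

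The cost is that arbitrageurs trade more, by a factor logarithmic in $1/\varepsilon$. We prove a matching lower bound. We also prove that, with real-valued beliefs and locally bounded trades, dominant strategies are incompatible with even RediSwap's exact refunds, so some loss is unavoidable.

**Keywords:** Decentralized Finance, MEV Redistribution, Mechanism Design, Sybil-Proofness

## 1 Introduction

Arbitrage against a CFMM is paid for by two groups. Users pay when their orders are pushed to their slippage limits. LPs pay when the pool trades at a stale price, a cost known as loss-versus-rebalancing [2]. An MEV-redistribution mechanism makes arbitrageurs compete for these opportunities and hands the proceeds back.

RediSwap [1] does so with one second-price auction per order and one for rebalancing the pool. Its main results, Theorems 3–5 of [1], are as follows.

1. An arbitrageur who submits no Sybil order does best by reporting its true belief about the external price.
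2. With the reports held fixed, Sybil orders do not harm users.
3. If beliefs are drawn from known distributions, then truthful reports and suitably tuned Sybil orders form a Nash equilibrium.

Three gaps remain. First, an arbitrageur can profit by posing as a user and raising its own report to enlarge its refund. Its best strategy therefore depends on what the others believe. Second, each arbitrageur is assumed to send only one report. Third, a second-price refund can be an arbitrarily small part of the MEV.

### 1.1 This Work

We close all three gaps with one mechanism. Consider a user who sells the risky asset. We pay this user the highest report, rounded down to a tick, so a losing report cannot raise the user's price.

The winner of a truthful auction pays less than its report, which leaves a deficit. We cover it by letting the winner buy extra units from the arbitrageur with the lowest report, along a rising ladder of prices. The margin on each unit grows along the ladder, so the quantities can decrease harmonically.

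The subsidy creates a new attack, in which the winner buys its own Sybil order and collects the difference. We make the ladder slightly thicker than the deficit requires, which bounds the gain from this attack. We then offer at least that gain to an arbitrageur who deposits its tokens openly.

### 1.2 Our Contributions

In Section 5, we give a strawman mechanism that uses exactly RediSwap's messages: one report per arbitrageur and any orders. For two or more arbitrageurs, it replaces the Bayesian equilibrium of [1] by dominant strategies. Users receive the second price divided by $1+\varepsilon$ (Theorem 1).

In Section 6, we present LadderSwap, which uses deposits and needs three arbitrageurs. Honest behavior is dominant against all combinations of misreports, fake reports, and Sybil orders within an arbitrageur's budget (Theorem 2). Users do best by submitting their true orders (Theorem 3). When the extreme reports are ticks, users and LPs together receive at least the entire MEV of RediSwap's bundle. Otherwise they receive the corresponding amounts at the rounded reports (Theorem 4).

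| | RediSwap [1] | Strawman | LadderSwap |
|---|---|---|---|
| Guarantee with Sybil orders | Bayesian equilibrium | dominant strategy | dominant strategy |
| Needs belief distributions | yes | no | no |
| Covers fake reports | no | no | yes |
| Report that sets the refund | second, exact | second, within a tick | first, within a tick |
| Extra trades between arbitrageurs | no | yes | yes |
| Deposits | no | no | yes |

In Section 7, we measure the extra trading. Suppose that the two best reports are ticks and are $K$ ticks apart. For any chosen $\gamma>0$, the winner buys about $(1+\gamma)\ln K$ units per unit of an order when ticks are fine. We show that this is optimal up to the factor $1+\gamma$ and an additive constant (Theorems 5 and 6). Theorem 7 shows that, with real-valued beliefs and locally bounded trades, the rounding loss cannot be reduced to zero.

## 2 Related Work

**MEV redistribution.** RediSwap [1] is the closest work. We take from it the model, the potential function, the separate treatment of each order, and settlement by sandwiches that restore the pool. Mazorra and Della Penna [3] study Sybil-proof rules for dividing rebates.

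**Mechanism design for AMMs.** Chan, Wu, and Shi [4] obtain incentive compatibility for a batch automated market maker (AMM) under fair sequencing. Limits of that model are established in [5, 6]. Otter [7] achieves Sybil-robust dominant strategies by diverting surplus from the batch, and the clinching mechanism of [8] achieves them when budgets cannot be overreported.

These works consider traders with hard budgets. Their efficiency guarantees concern orders that accept the pool's initial price, and they do not guarantee users or LPs a share of the MEV at arbitrageurs' external prices. We give such a guarantee in the model of [1]. Neither model contains the other.

**Fake bids.** Shill bidding by sellers is studied in [9] and false identities of buyers in [10]. In our setting one player can act in both roles.

**Borrowed techniques.** The ladder adapts the logarithmic menus of robust monopoly pricing [11]. Setting each side's price by a neighboring bid follows McAfee [12]. The view of a CFMM as a collection of limit orders appears in [13]. The strawman deters manipulation by adding a strictly truthful component, as in [14], built from posted-price trades [15]. Our deposit rule is an application of the revelation principle, and our lower bounds use a discrete form of Myerson's envelope argument [16].

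## 3 Model

### 3.1 The Basic Model

**CFMM Pool.** The pool holds a risky asset $\mathcal X$ and a numéraire $\mathcal Y$. Its state lies on a decreasing, strictly convex, differentiable curve. It starts at $s_0=(x_0,y_0)$, with spot price $P_0$.

We use two properties on which [1] also relies. Every $p>0$ is the spot price of a unique state $s(p)=(x(p),y(p))$. Every swap with positive input and output amounts has a *limit state*, at which it executes with exactly those amounts. Constant-product pools have both properties.

The state $s(p)$ minimizes $px+y$ on the curve. The value of rebalancing the pool at price $p$ is therefore
$$\phi(p)=(x_0-x(p))\,p+y_0-y(p).$$
It is nonnegative, and it is convex because it is a maximum of affine functions of $p$. As in [1], order sizes are net of fees and inserted trades pay no fee.

**Users.** An order $\mathsf{TX}$ has a direction, an input $\delta^{in}>0$, and a minimum output $\delta^{out}>0$. Its MEV at external price $q$ is
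$$V(\mathsf{TX};q)=\begin{cases}(q\,\delta^{in}-\delta^{out})^+ & \text{for }\mathcal X\to\mathcal Y,\\ (\delta^{in}-q\,\delta^{out})^+ & \text{for }\mathcal Y\to\mathcal X.\end{cases}$$
A user holds the input of its true order and values $\mathcal X$ at that order's limit price. Its *gain* is the change in the value of its holdings.

**Arbitrageurs.** There are $n$ arbitrageurs. Arbitrageur $i$ has a private belief $v_i>0$. Its utility is $v_i\Delta\mathcal X+\Delta\mathcal Y$, where the flows are summed over all its identities.

It also has a private finite budget $(b_i^{\mathcal X},b_i^{\mathcal Y})$ for the tokens it submits on its own initiative. As in [1], trades inserted by the mechanism are not limited by this budget, since arbitrageurs have ample capital for them.

**Benchmark.** At reports $q_1,\dots,q_n$, the total MEV of RediSwap's bundle is
$$\max_i\phi(q_i)+\sum_j\max_i V(\mathsf{TX}_j;q_i).\tag{1}$$
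RediSwap's refunds are obtained by replacing each maximum with the second-largest value.

### 3.2 MEV-Redistribution Mechanism

A mechanism maps the submitted messages deterministically to a bundle of swaps, payments, and refunds. It cannot tell who is behind an order, and no player can suppress another's messages. We allow payments and refunds in either token.

LadderSwap accepts any finite number of reports from a player. Each report may carry a *deposit* of either token. For each token, the total of a player's deposits and order inputs may not exceed its budget.

### 3.3 Desired Properties

**Definition 1 (Feasible).** Every swap follows the curve, and all payments and refunds are nonnegative. In each token, the refunds to order senders and LPs add up to the arbitrageurs' payments.

**Definition 2 (Truthful).** Consider an arbitrageur restricted to one report, with no orders or deposits. Whatever the others submit, reporting its belief maximizes its utility and makes that utility nonnegative.

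**Definition 3 (Dominant strategy).** A strategy is dominant for an arbitrageur if, whatever the others submit, no available combination of reports, deposits, and orders gives it higher utility.

**Definition 4 (Sybil-proof).** Adding orders never lowers a user's gain. Where extra reports and deposits are allowed, adding them does not lower it either.

**Definition 5 (User-truthful).** Whatever the others submit, a user cannot increase its gain by replacing its true order with other orders funded from its holdings.

## 4 Paying for a Full Refund

### 4.1 The Price Ladder

Fix $\varepsilon,\gamma>0$ and let $\beta=1+\varepsilon$. A *tick* is an integer power of $\beta$. Throughout, $\lfloor a\rfloor$ and $\lceil a\rceil$ denote $a$ rounded down and up **to a tick**. Beliefs, reports, and limit prices need not be ticks.

For a price $g>0$, define
$$p_k(g)=\beta^k\lfloor g\rfloor\quad(k\ge0),\qquad c_k(g)=\frac{g+\gamma\,p_k(g)}{1+\gamma}\quad(k\ge1).$$
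Thus $p_1,p_2,\dots$ are the ticks strictly above $g$. We call $c_k$ the *discounted price* of step $k$. For $k\ge1$ we have $g<c_k<p_k$, and both prices are nondecreasing in $g$.

The quantity $w_k$ offered at step $k\ge1$ does not depend on $g$. Set
$$\eta_0=1,\qquad \eta_j=\frac{\beta^j-\beta^{j-1}}{\beta^j-1}\quad(j\ge1),\qquad w_k=(1+\gamma)\,\eta_{k-1},\qquad W_K=\sum_{k=1}^K w_k .$$

**Lemma 1.** For every $g>0$ and $K\ge0$,
$$\sum_{k=1}^K w_k\,(p_k-c_k)\ \ge\ p_K-g.$$

*Proof.* For $K=0$, this says $p_0\le g$. Otherwise, the $k$-th term equals $\eta_{k-1}(p_k-g)$, so the first term is $p_1-g$. For $k\ge2$ we have $\eta_{k-1}=(p_k-p_{k-1})/(p_k-p_1)$. Since $g<p_1$, the $k$-th term is at least $p_k-p_{k-1}$. The sum telescopes. ∎

We will use Lemma 1 twice: to show that the ladder covers the subsidy $p_K-g$, and to show that a winner who collects this subsidy still pays at least the discounted prices.

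### 4.2 Settling Trades through the Pool

Suppose a party is to give $a$ units of one token to an arbitrageur in return for $b$ units of the other. Write the party's side as a swap with input $a$ and output $b$. On the arbitrageur's behalf, move the pool to the limit state of this swap, execute the swap, and move the pool back.

The pool is unchanged, so the arbitrageur's net flow is the opposite of the party's. A submitted order is settled in this way at its own limit, and any better price is delivered as a refund paid by the arbitrageur. We can therefore describe mechanisms by their net trades.

We state rules only for selling $\mathcal X$. The rules for selling $\mathcal Y$ are their *mirror image*: exchange the tokens and replace every report $q$ by $1/q$. The set of ticks is closed under inversion, and
$$v\,\Delta\mathcal X+\Delta\mathcal Y=v\,\big(v^{-1}\Delta\mathcal Y+\Delta\mathcal X\big).$$
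Hence every incentive inequality carries over to the mirror image.

## 5 Strawman Design

In this section, each of $n\ge2$ arbitrageurs sends exactly one report, and there are no deposits.

### 5.1 Mechanism Description

Let $h\ge g$ be the two highest reports, and call the sender of the first the winner. For each $\mathcal X\to\mathcal Y$ order, let $t=\delta^{out}/\delta^{in}$. Apply the following rules per unit of input.

- **Order rule:** If $t\le g/\beta$, the winner buys the unit for $g$. The order's sender receives $g/\beta$, and the LPs receive the difference.
- **Side-trade rule:** Whether or not the order executes, every other arbitrageur sells $\varepsilon^{-1}\ln(h/g)$ units of $\mathcal X$ to the winner for $\varepsilon^{-1}(h-g)$ units of $\mathcal Y$.

Orders in the other direction follow the mirror image. The rebalancing opportunity is auctioned as in RediSwap.

### 5.2 Analysis of Strawman Mechanism

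**Theorem 1.** Suppose that each of $n\ge2$ arbitrageurs sends exactly one report. The strawman mechanism is feasible, truthful, Sybil-proof, and user-truthful. It is a dominant strategy for arbitrageur $i$ to report $v_i$ and offer its whole budget in each direction at limit price $v_i$.

The proof is in Appendix A.1. A losing arbitrageur who raises $g$ improves the price of its own order, but gives up side trades that are worth more.

The strawman still refunds only the second price, and it fails if reports can be duplicated.

**Example 1.** Let the beliefs be $4$, $2$, and $1$, with one pending $\mathcal X\to\mathcal Y$ order. The third arbitrageur profits from its side trade. By sending its report twice, it doubles that profit.

## 6 Our Mechanism

### 6.1 Mechanism Description

If fewer than three reports arrive, LadderSwap does nothing. Otherwise, it ranks the reports from highest to lowest, breaking ties arbitrarily. Let
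$$h\ \ge\ g\ \ge\ m\ \ge\ \ell$$
be the first, second, second-to-last, and last reports. The sender of the first is the *buyer*, and the sender of the last is the *supplier*. Write $p_k=p_k(g)$ and $c_k=c_k(g)$, and let
$$K=\#\{k\ge1:p_k\le h\},\qquad J=\#\{k\ge1:c_k\le h\}.$$
Note that $p_K=\lfloor h\rfloor$.

All the $\mathcal X$ on offer is divided into *lots*, each with an owner, a size, and a limit $t$.

- An $\mathcal X\to\mathcal Y$ order is a lot of size $\delta^{in}$ with limit $\delta^{out}/\delta^{in}$.
- A deposit of $\mathcal X$ is a lot whose limit is the report it accompanies.
- For each tick $p>P_0$, the pool owns a lot of size $x(\max\{p/\beta,P_0\})-x(p)$ with limit $p$.

Each lot is processed separately. All amounts below are per unit of its size.

**Rule A (every lot except a deposit attached to the first report).** If $t>\lfloor h\rfloor$, do nothing. Otherwise, let $\theta=\max\{g,\lceil t\rceil\}$ and make these trades:

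1. The owner gives one unit of $\mathcal X$ and receives $\lfloor h\rfloor$.
2. The supplier gives $W_K$ units of $\mathcal X$ and receives $mW_K$.
3. The buyer receives $1+W_K$ units of $\mathcal X$ and pays $\theta+\sum_{k=1}^K w_k\max\{\theta,p_k\}$.

**Rule B (a deposit attached to the first report).** The deposit is returned. The supplier gives $W_J$ units of $\mathcal X$ and receives $mW_J$. The buyer receives these units and pays $\sum_{k=1}^J w_kc_k$.

Under both rules, the remainder of the buyer's payment goes to the LPs. Lots of $\mathcal Y$ are formed and processed by the mirror image. Only finitely many of the pool's lots trade.

**Example 2.** Take $\beta=2$, $\gamma=1$, reports $4,2,1$, and an order selling $30$ units of $\mathcal X$ for at least $12$ units of $\mathcal Y$. Its MEV is $108$, of which RediSwap refunds $48$.

In LadderSwap, $\theta=2$, $K=1$, and $w_1=2$. The user receives $120$, a gain of $108$. The supplier sells $60$ units for $120$. The buyer pays $300$ for $90$ units, and the LPs receive the remaining $60$.

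### 6.2 Analysis of Our Mechanism

An arbitrageur is *honest* if it sends one report equal to its belief, attaches its whole budget to that report, and submits no order.

**Theorem 2.** Suppose the other players submit at least two reports, together with any deposits and orders. Then honesty gives an arbitrageur nonnegative utility, and no finite collection of reports, deposits, and orders within its budget gives it more. In particular, with at least three participating arbitrageurs, LadderSwap is truthful and honesty is a dominant strategy.

The theorem holds for every profile of the others' messages. It therefore also covers an arbitrageur who sees those messages before acting.

**Theorem 3.** LadderSwap is feasible, Sybil-proof, and user-truthful.

**Theorem 4.** Suppose there are at least three reports, with highest $h$ and lowest $\ell$. Let $P^+=\max\{P_0,\lfloor h\rfloor\}$ and $P^-=\min\{P_0,\lceil\ell\rceil\}$.

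1. A user who submits its true order $\mathsf{TX}$ gains $V(\mathsf{TX};\lfloor h\rfloor)$ if it sells $\mathcal X$, and at least $V(\mathsf{TX};\lceil\ell\rceil)$ if it sells $\mathcal Y$.
2. The LPs' refund contains at least $\phi(P^+)$ units of $\mathcal Y$ and at least $\phi(P^-)/P^-$ units of $\mathcal X$.
3. If $h$ and $\ell$ are ticks, each such user gains at least $\max_iV(\mathsf{TX};q_i)$, and the LPs' refund is worth at least $\max_i\phi(q_i)$ at every reported price. Thus every term of (1) is refunded in full.

The proofs are in Appendices A.2–A.4.

## 7 Evaluation

We evaluate LadderSwap analytically, by the amount of trading it requires and by its rounding loss. The proofs are in Appendices A.5–A.7.

### 7.1 Trading Volume

Let $E_K=\sum_{j=1}^K\eta_j$. For $K\ge1$,
$$\ln(K+1)\ \le\ E_K\ \le\ 1+\ln\frac{\beta^K-1}{\varepsilon}.\tag{2}$$

**Theorem 5.** Let $\Delta=h/g-1$ and $\ln^+z=\ln\max\{1,z\}$. Per unit of a lot, the buyer receives at most
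$$(1+\gamma)E_K+2+\gamma$$
units under Rule A. Under either rule, it receives at most
$$1+(1+\gamma)\Big(2+\ln^+\frac{(1+1/\gamma)\,\Delta}{\varepsilon}\Big)$$
units. The supplier gives no more than the buyer receives.

For example, take ticks of one basis point, $\gamma=0.1$, and $K=10$. The buyer then takes about $5.2$ units per unit of a user's order.

The next theorem shows that the logarithmic growth is forced by truthfulness alone.

**Theorem 6.** Let $n\ge2$ and $P_0=1$, and let there be one order, selling $\sigma$ units of $\mathcal X$ at limit price $1$. Suppose a feasible and truthful mechanism gives its user a gain of at least the full MEV at the reports $(\beta^k,1,\dots,1)$, for each $k=1,\dots,K$. Then, at the reports $(\beta^K,1,\dots,1)$, the first arbitrageur's net purchase of $\mathcal X$ is at least $\sigma E_K$.

In LadderSwap, the pool's lots add a volume that does not depend on $\sigma$. As $\sigma$ grows, its volume per unit on these instances is therefore optimal up to the factor $1+\gamma$ and the additive term $2+\gamma$.

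### 7.2 Rounding Loss

Consider $P_0=1$ and a single order selling one unit of $\mathcal X$ at limit price $1$. Call a mechanism *locally bounded* if, in this situation, the arbitrageurs' net purchases of $\mathcal X$ are bounded as their $n$ reports range over $[1,2]$. RediSwap and both of our mechanisms are locally bounded.

**Theorem 7.** Let $n\ge2$, and let beliefs range over the positive reals. No feasible, truthful, locally bounded mechanism has both of the following properties:

1. At every profile of reports, each user gains at least as much as in RediSwap.
2. Each arbitrageur has a dominant strategy, for every belief and budget.

This holds whether or not deposits and multiple reports are allowed.

In particular, the equilibrium of [1] cannot be upgraded to dominant strategies without changing the mechanism.

## 8 Conclusion, Discussion, and Future Works

With at least three arbitrageurs and a deposit option, the MEV in RediSwap's model can be refunded up to one tick of price. This can be done in dominant strategies, and in the presence of both fake orders and fake reports.

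### 8.1 Scope of the Results

The larger refunds come from gains from trade between arbitrageurs with different beliefs. The assumption of linear utility and ample capital therefore matters more here than in [1], and Theorem 6 shows how much trading a full refund requires.

An arbitrageur can still profit from its tokens through a deposit. Theorem 2 removes its reason to disguise those tokens or distort its report. We do not cover collusion between arbitrageurs, arbitrageurs who also receive LP refunds, or censorship.

### 8.2 Future Directions

It is open whether first-price refunds with logarithmic volume are possible without deposits. It would also be useful to find the best refund when inserted trades are subject to private capital limits.

## A Missing Proofs

### A.1 Proof of Theorem 1

Feasibility follows from Section 4.2. Each order faces the price $g/\beta$, which no order can affect, and executes exactly when this price meets its limit. This gives Sybil-proofness and user-truthfulness.

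The rebalancing auction does not depend on the orders. In that auction, a truthful report is optimal by Theorem 3 of [1], applied with no pending orders. It yields nonnegative utility because the winner pays the second-highest value. It remains to study the payoff per unit of an $\mathcal X\to\mathcal Y$ order.

Fix an arbitrageur with belief $v$ and report $q$. Let $H\ge G$ be the two highest other reports, with $G=0$ if $n=2$. If it wins, its side trades yield
$$T(q)=\frac{n-1}{\varepsilon}\int_H^q\frac{v-p}{p}\,dp.$$
If it loses, then $g=\max\{q,G\}\le H$, and its side trade yields
$$B(g)=\frac1\varepsilon\int_g^H\frac{p-v}{p}\,dp.$$
If $v\ge H$, then $B\le0$ and $T$ is maximized at $q=v$. If $v\le H$, then $T\le0$ and $B$ is maximized at $g=\max\{v,G\}$. So $q=v$ maximizes the side-trade payoff and makes it nonnegative.

**Case 1: the order belongs to someone else.** The order rule gives the winner $v-H$ if $t\le H/\beta$, and $0$ otherwise. It gives a loser $0$. A truthful report maximizes this payoff too, and makes it nonnegative.

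**Case 2: the order is the arbitrageur's own.** If it wins, the order rule gives it at most $0$, so its payoff is at most $T(q)$. If it loses, its payoff is at most
$$f(g)=(g/\beta-v)^++B(g).$$
The function $f$ is continuous, increases for $g<v$, and decreases for $v<g<\beta v$. For $g>\beta v$, we have $(g-v)/g>\varepsilon/\beta$, so
$$f'(g)=\frac1\beta-\frac{g-v}{\varepsilon g}<0.$$

If $v\ge H$, then $f(g)\le f(H)=0$, so the best possible payoff is $T(v)\ge0$. If $v<H$, the best possible payoff is $f(\max\{v,G\})\ge f(H)\ge0$. In both cases, $q=t=v$ attains it.

One report is therefore optimal for all orders at once. The optimal payoff per unit of an own order is nonnegative, so offering the whole budget is optimal. A zero budget gives truthfulness. ∎

### A.2 Proof of Theorem 2

Fix an arbitrageur $i$ with belief $v$, and fix everyone else's messages. Let $H$, $G$, and $L$ be the highest, second-highest, and lowest of the other reports. There are at least two such reports, so $H\ge G\ge L$.

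The utility of $i$ is a sum over lots. For each lot, we give a nonnegative bound on the payoff per unit that holds for every strategy, and show that honesty attains it. By symmetry, we consider only lots of $\mathcal X$. A strategy that leaves fewer than three reports earns $0$ and can be ignored.

The following facts hold for every strategy and every tie-breaking rule:

- If $i$ is the buyer, then $g\ge H$.
- If $i$ is not the buyer, then $h=H$ and $g\ge G$.
- If $i$ is the supplier, then $m\le L$.

**First step: lots that $i$ does not own.** Fix such a lot, with limit $t$, and let $\theta_H=\max\{H,\lceil t\rceil\}$.

Let $z$ be the supplier's quantity for this lot when $i$ is not the buyer and $(h,g)=(H,G)$. This quantity does not depend on tie-breaking. Indeed, if $H>G$, the first report is determined. If $H=G$, then $K=J=0$, and $z=0$ under either rule. Define
$$U_{\rm buy}=(v-\theta_H)^++\sum_{k\ge1}w_k\big(v-\max\{\theta_H,p_k(H)\}\big)^+,\qquad U_{\rm sup}=(L-v)^+z.$$
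We claim that every strategy earns at most $U_{\rm buy}+U_{\rm sup}$.

*Case 1: $i$ is the buyer.* Rule A applies, because the lot is not attached to $i$'s report. If the lot trades, the payoff from buying is
$$(v-\theta)+\sum_{k=1}^K w_k\big(v-\max\{\theta,p_k(g)\}\big).$$
This is at most $U_{\rm buy}$, since $g\ge H$ and all the prices are nondecreasing in $g$. If $i$ is also the supplier, it sells the ladder units at $m\le g$ and buys them back at higher prices. Its total is then at most $v-\theta\le U_{\rm buy}$.

*Case 2: $i$ is not the buyer.* Its payoff is zero unless it is the supplier. With $h=H$ fixed, the test $t\le\lfloor h\rfloor$ does not depend on $g$, and $K$ and $J$ are nonincreasing in $g$. Hence $i$ supplies at most $z$ units, at a price of at most $L$. It earns at most $U_{\rm sup}$.

Now let $i$ be honest.

- If $v>H$, then $U_{\rm sup}=0$, and $i$ is the buyer with $(h,g)=(v,H)$. The lot trades exactly when $\theta_H\le v$. In that event, $i$ takes exactly the steps with $p_k(H)\le v$. It earns $U_{\rm buy}$.
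- If $v<L$, then $U_{\rm buy}=0$, and $i$ is the supplier with $(h,g,m)=(H,G,L)$. It earns $U_{\rm sup}$.
- If $L\le v\le H$, both terms are zero. If $i$ is the buyer, then $h=g=v$, so $K=0$ and any purchase is at $\theta=v$. If $i$ is the supplier, then $m=v$. In all cases it earns zero.

**Second step: lots that $i$ owns.** Such a lot is either an order with any limit or a deposit attached to any of $i$'s reports. Let $K^*=\#\{k\ge1:p_k(G)\le H\}$, and define
$$U_{\rm own}=(\lfloor H\rfloor-v)^++(L-v)^+\,W_{K^*}+\sum_{k\ge1}w_k\big(v-c_k(H)\big)^+.\tag{3}$$
We claim that the total payoff of $i$ from this lot, in all its roles, is at most $U_{\rm own}$.

*Case 1: $i$ is not the buyer.* Rule A applies with $h=H$ and $K\le K^*$. The payoff as owner is at most the first term of (3). The payoff as supplier is at most the second.

*Case 2: $i$ is the buyer.* If the lot trades under Rule A, the combined payoff as owner and buyer is
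$$
\begin{aligned}
p_K-\theta+\sum_{k=1}^K w_k\big(v-\max\{\theta,p_k\}\big)
&\le p_K-g+\sum_{k=1}^K w_k(v-p_k)\\
&\le\sum_{k=1}^K w_k\big(v-c_k(g)\big),
\end{aligned}
$$
where the last step is Lemma 1. Under Rule B, this payoff equals $\sum_{k=1}^J w_k(v-c_k(g))$.

Since $c_k(g)\ge c_k(H)$, both sums are at most the third term of (3). If $i$ is also the supplier, adding its payoff in that role replaces $v$ by $m$ in these sums. They are then nonpositive, because $m\le g<c_k(g)$.

Now let $i$ be honest, so that its lot is a deposit with limit $v$.

- If $v>H$, the first two terms of (3) vanish. Rule B applies with $(h,g)=(v,H)$ and yields the third term.
- If $v<L$, the third term vanishes, and Rule A applies with $(h,g,m)=(H,G,L)$. If $v\le\lfloor H\rfloor$, the lot trades and yields the first two terms. Otherwise $\lfloor H\rfloor<v<G$, so $K^*=0$, and both the payoff and (3) are zero.
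- If $L\le v\le H$, the last two terms vanish. If $i$ is the buyer, then $v=H$ and $J=0$, so both the payoff and the first term are zero. Otherwise, Rule A yields the first term, and any units that $i$ supplies are sold at $m=v$.

**Third step: summing over lots.** The lots of $\mathcal X$ owned by $i$ have total size at most $b_i^{\mathcal X}$. They yield at most $b_i^{\mathcal X}U_{\rm own}$, which honesty attains. Honesty also attains the bound for every other lot of $\mathcal X$.

The same holds for lots of $\mathcal Y$, because the report $v$ is also truthful in the mirror image. All the bounds are nonnegative. Taking a zero budget gives truthfulness. ∎

### A.3 Proof of Theorem 3

**Feasibility.** Each rule gives the buyer exactly the $\mathcal X$ that the other parties give up. Under Rule A, the remainder for the LPs is
$$\theta+\sum_{k=1}^K w_k\max\{\theta,p_k\}-mW_K-p_K\ \ge\ g-p_K+\sum_{k=1}^K w_k(p_k-c_k)\ \ge\ 0,$$
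by $m\le g<c_k$ and Lemma 1. Under Rule B, it is $\sum_{k=1}^Jw_k(c_k-m)\ge0$.

Settle all trades with users, depositors, and suppliers as in Section 4.2. This leaves the pool at $s_0$. It remains to settle the pool's own sales. Let $P^+$ and $P^-$ be as in Theorem 4.

The pool's lots of $\mathcal X$ that trade have total size $x_0-x(P^+)$. They are sold for
$$P^+\big(x_0-x(P^+)\big)=y(P^+)-y_0+\phi(P^+).$$
The buyer therefore moves the pool from $s_0$ to $s(P^+)$ and pays $\phi(P^+)$ units of $\mathcal Y$ to the LPs.

Since $\lfloor1/\ell\rfloor=1/\lceil\ell\rceil$, the pool's lots of $\mathcal Y$ that trade have total size $y_0-y(P^-)$. They are sold for
$$\frac{y_0-y(P^-)}{P^-}=x(P^-)-x_0+\frac{\phi(P^-)}{P^-}$$
units of $\mathcal X$. Their buyer swaps $x(P^-)-x_0$ units into the pool and pays the other $\phi(P^-)/P^-$ units to the LPs.

This last swap starts from the reserve $x(P^+)\le x_0$. By convexity of the curve, it returns at least $y_0-y(P^-)$ units of $\mathcal Y$. Any excess is paid to the LPs. Every arbitrageur now has exactly the prescribed net flow, and all payments and refunds are nonnegative.

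**Sybil-proofness.** The outcome of a user selling $\mathcal X$ depends only on its own order and on $h$, and its gain is nonnegative and nondecreasing in $h$. Extra orders and deposits leave $h$ unchanged. Extra reports cannot lower $h$ or reduce the number of reports. The other direction is symmetric.

**User-truthfulness.** The claim is trivial with fewer than three reports. Otherwise, let a user hold $\sigma$ units of $\mathcal X$ and value each at $t$. Every unit it sells earns $\lfloor h\rfloor$, whichever orders it submits. Its gain is thus at most $\sigma(\lfloor h\rfloor-t)^+$, which its true order attains. The other direction is again symmetric. ∎

### A.4 Proof of Theorem 4

A user selling $\mathcal X$ gains $\delta^{in}(\lfloor h\rfloor-t)^+=V(\mathsf{TX};\lfloor h\rfloor)$.

A user selling $\mathcal Y$ values $\mathcal X$ at $\tau=\delta^{in}/\delta^{out}$. Its order trades exactly when $\lceil\ell\rceil\le\tau$. It then receives $\delta^{in}/\lceil\ell\rceil$ units of $\mathcal X$ and gains
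$$\frac{\tau}{\lceil\ell\rceil}\big(\delta^{in}-\lceil\ell\rceil\,\delta^{out}\big)\ \ge\ V(\mathsf{TX};\lceil\ell\rceil).$$
If the order does not trade, both its gain and $V(\mathsf{TX};\lceil\ell\rceil)$ are zero. This proves part 1. Part 2 follows from the settlement in Appendix A.3.

For part 3, $V(\mathsf{TX};\cdot)$ is maximized over the reports at $h$ or at $\ell$, according to the direction of the order. So the claim for users follows from part 1.

All reports lie in $[P^-,P^+]$, so convexity gives $\max_i\phi(q_i)\le\max\{\phi(P^-),\phi(P^+)\}$. At any reported price $q\ge P^-$, the LPs' refund is worth at least
$$\phi(P^+)+\frac{q}{P^-}\,\phi(P^-)\ \ge\ \max_i\phi(q_i).\qquad∎$$

### A.5 Proof of Theorem 5

We first prove (2). Let $d_j=\beta^j-1$, so that $\eta_j=(d_j-d_{j-1})/d_j$. The increments of $d_j$ increase, so $\eta_j\ge1/j$, which gives the lower bound. For $j\ge2$ we have $\eta_j\le\ln(d_j/d_{j-1})$. Together with $\eta_1=1$ and $d_1=\varepsilon$, this gives the upper bound.

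For $N\ge1$, we have $W_N=(1+\gamma)(1+E_{N-1})$. Hence $1+W_K\le(1+\gamma)E_K+2+\gamma$, and this also holds for $K=0$.

Since $\beta^{N-1}=p_N/p_1<p_N/g$, inequality (2) gives
$$W_N\le(1+\gamma)\Big(2+\ln^+\frac{p_N/g-1}{\varepsilon}\Big)\qquad(N\ge1).$$
Under Rule A, $p_K/g-1\le\Delta$. Under Rule B with $J\ge1$, the inequality $c_J\le h$ gives $p_J/g-1\le(1+1/\gamma)\Delta$. The second bound follows. The claim about the supplier is immediate from the rules. ∎

### A.6 Proof of Theorem 6

We use two lemmas, which also serve in the proof of Theorem 7.

**Lemma 2.** Let $P_0=1$, and value both tokens at $1$. In a feasible mechanism, the net flows of all users and arbitrageurs have total value at most $0$.

*Proof.* The state $s_0$ minimizes $x+y$ on the curve, so the value of the reserves cannot fall. The LPs' refund is nonnegative, and tokens are conserved. ∎

**Lemma 3.** In a truthful mechanism, fix all messages except the single report $1+d$ of an arbitrageur with no orders or deposits. Let $a(d)=\Delta\mathcal X$ and $R(d)=-(\Delta\mathcal X+\Delta\mathcal Y)$ be computed from its net flows. Suppose that $0=d_0<d_1<\dots<d_N$ and $R(d_k)\ge\lambda d_k$ for $k=1,\dots,N$. Then
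$$a(d_N)\ \ge\ \lambda\sum_{k=1}^N\frac{d_k-d_{k-1}}{d_k}.$$

*Proof.* The truthful utility at belief $1+d_k$ is $u_k=a(d_k)d_k-R(d_k)\ge0$. Hence
$$a(d_k)\ge\lambda+u_k/d_k.\tag{4}$$
For $k\ge2$, this type could report $1+d_{k-1}$ instead. Truthfulness and (4) give
$$u_k\ \ge\ u_{k-1}+a(d_{k-1})(d_k-d_{k-1})\ \ge\ \frac{d_k}{d_{k-1}}\,u_{k-1}+\lambda(d_k-d_{k-1}).$$
Divide by $d_k$ and sum over $k=2,\dots,N$. Since $u_1\ge0$, we obtain $u_N/d_N\ge\lambda\sum_{k=2}^N(d_k-d_{k-1})/d_k$. Now apply (4) at $k=N$. ∎

To prove Theorem 6, take $d_k=\beta^k-1$. At the reports $(\beta^k,1,\dots,1)$, the user values $\mathcal X$ at $1$ and gains at least $\sigma d_k$. By truthfulness, the flows of arbitrageurs $2,\dots,n$ have nonnegative value at price $1$.

Lemma 2 then gives $R(d_k)\ge\sigma d_k$ for the first arbitrageur. Lemma 3 with $\lambda=\sigma$ gives $a(d_K)\ge\sigma E_K$. ∎

### A.7 Proof of Theorem 7

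Suppose such a mechanism exists, and let $P_0=1$. Let $\Lambda>0$ be the bound on net purchases given by local boundedness, and fix an integer $N>4\Lambda$. Throughout, arbitrageur 1 reports $1+D$ with $D\in(0,1]$, and arbitrageurs $3,\dots,n$ report $1$. None of them submits anything else.

**First step: a cheap shill report exists.** Let a user sell one unit of $\mathcal X$ at limit price $1$, and let arbitrageur 2 report $1+d$ with $0<d\le D$. By property 1, the user gains at least $d$.

Define $a$ and $R$ for arbitrageur 2 as in Lemma 3, and put $d_k=2^{k-N}D$ for $k=1,\dots,N$. If $R(d_k)\ge d_k/2$ for all these $k$, then Lemma 3 gives $a(D)\ge N/4>\Lambda$, which is impossible. So some $d\in[2^{1-N}D,\,D]$ satisfies $R(d)<d/2$.

**Second step: a dominant strategy must earn as much.** Remove the user. Give arbitrageur 2 the belief $1$ and a budget of one unit of $\mathcal X$. It can reproduce the previous messages by sending the order itself and reporting $1+d$. This earns at least
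$$d-R(d)>d/2\ge2^{-N}D.$$
Fix a dominant strategy for this belief and budget. It does not depend on $D$, and it earns at least $2^{-N}D$ for every $D\in(0,1]$.

**Third step: arbitrageur 1 cannot finance this.** With that strategy fixed, define $\tilde a$ and $\tilde R$ for arbitrageur 1 as in Lemma 3. Arbitrageurs $3,\dots,n$ have nonnegative utility at price $1$. Lemma 2 therefore gives $\tilde R(D)\ge2^{-N}D$ for all $D\in(0,1]$.

For any integer $M\ge1$, apply Lemma 3 to the points $2^{k-M}$, $k=1,\dots,M$. It gives
$$\tilde a(1)\ge2^{-N}M/2.$$
Since $M$ is arbitrary and $\tilde a(1)$ is finite, this is a contradiction. ∎
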